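# A SHORT PROOF OF THE BLAIR–JEROSLOW THEOREM ON VALUE FUNCTIONS OF RATIONAL INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

Fix the rational constraint matrix and objective of a pure integer program whose value at right-hand side zero is finite. Blair and Jeroslow showed that the optimal value agrees with a Gomory function on all feasible right-hand sides, and that the sign of a second Gomory function decides feasibility. They also showed that every Gomory function, restricted to the integer vectors, is such a value function.

We give a short, self-contained proof of these three results. Along an increasing sequence of optimal solutions, the least slack left by a Chvátal inequality is an integer-valued sublinear function of the objective vector. If the slack were positive at the given objective, a Hahn–Banach argument over the integers would improve one of the solutions. We quote only Farkas' lemma and, for the converse, Gordan's lemma. The proof gives no bound on the size of the Gomory functions.

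*Key words:* Integer Programming, Value Function, Gomory Functions, Sublinear Functions.

## 1. Introduction

Let $G(v)$ denote the optimal value of

$$
\begin{aligned}
\min\quad & cx,\\
\text{subject to}\quad & Ax=v,\\
& x\ge 0,\ x \text{ integer},
\end{aligned}
\tag{1.1}
$$

regarded as a function of $v\in R^m$. We call $v$ *feasible* if the constraints have a solution, and put $G(v)=+\infty$ otherwise. Our standing hypothesis is

$$
A \text{ and } c \text{ are rational, and } G(0)>-\infty. \tag{1.2}
$$

A Gomory function is one that can be written with rational linear forms, non-negative rational combinations, maxima and upward rounding. Blair and Jeroslow (1982) proved the following, for programs satisfying (1.2).

1. Each Gomory function agrees on $Z^m$ with the value function of some program (1.1).
2. Each value function agrees with a Gomory function at all feasible $v$.
3. For each program there is a Gomory function $f$ such that $v$ is feasible exactly when $f(v)\le 0$.

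We prove all three, including the stronger form of the first in which a second Gomory function cuts out the domain.

The difficulty lies in the second and third statements, where one finite formula must serve for infinitely many $v$. Two routes to them are known to us. The original one proves the third by induction on the number of columns, and passes to the second by means of a proximity estimate. Both steps rest on inductions over the formation of a Gomory function.

The other route goes through cutting-planes. Chvátal (1973) and Schrijver (1980) showed that finitely many rounds of cuts take a rational polyhedron to its integer hull. Cook, Gerards, Schrijver and Tardos (1986) bounded the number of rounds independently of the right-hand side, using proximity and a theorem of Cook, Coullard and Turán (1987). They record Blair's observation that such a bound is equivalent to the theorem on value functions. Totally dual integral systems then convert rounds of cuts into formulas; see Schrijver (1986, Chapter 23) and Basu, Martin, Ryan and Wang (2017). Gerards (1990) shortened this route by deducing the uniform bound from the Chvátal–Schrijver theorem. His note is the closest earlier work, and the plan of obtaining uniformity by a limiting argument in place of estimates should be credited to him.

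Our proof needs no Chvátal closure, no finite convergence theorem, no total dual integrality and no proximity estimate. We collect all the lower bounds that Chvátal functions can certify into one sublinear function on $Z^n$. Rounding is used only to make this function integer-valued. An elementary theorem on such functions then does the work, and the feasibility test follows from the value formula in a few lines.

Section 2 contains the definitions and the two quoted lemmas. Section 3 proves the first statement, by a known method. The new proof occupies Sections 4 and 5, which do not depend on Section 3. Section 6 gives two examples and a remark on effectiveness.

Throughout, $A$ is $m$ by $n$, $e_j$ is the $j$th unit vector, and $wx$ is an inner product. We write $Z_+$ for the non-negative integers, and $\operatorname{cone}(W)$ for the set of non-negative rational combinations of members of $W$. Vectors are compared componentwise.

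## 2. The two classes of functions; preliminaries

**Definition 2.1.** The *Chvátal functions* on $R^m$ form the smallest class which contains $v\mapsto\lambda v$ for every $\lambda\in Q^m$, and which contains $\alpha f+\beta g$ and $\lceil f\rceil$ whenever it contains $f$ and $g$ and $\alpha,\beta\ge0$ are rational. The *Gomory functions* form the smallest class which has these properties and is also closed under $\max\{f,g\}$.

Each such function is given by a finite expression with rational coefficients. Hence both classes are countable, and all their members vanish at $0$.

The next two results are classical; see Schrijver (1986, Chapters 7 and 16).

**Lemma 2.2** (Farkas). *If $S\subset Q^n$ is finite and $u\in Q^n$ is not in $\operatorname{cone}(S)$, there is an $r\in Z^n$ with $ur>0$ and $wr\le 0$ for all $w\in S$.*

**Lemma 2.3** (Gordan). *The integer solutions of a finite system of homogeneous rational linear inequalities are the non-negative integer combinations of finitely many of them.*

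Call $x\in Z_+^n$ *optimal* if $cx=G(Ax)$.

**Proposition 2.4.** *Under (1.2), there is a $\lambda\in Q^m$ with $\lambda A\le c$, and every feasible $v$ equals $Ax$ for some optimal $x$.*

**Proof.** Let $S$ consist of the rows of $A$, their negatives, and the unit vectors. If $c\notin\operatorname{cone}(S)$, Lemma 2.2 gives an integer $r\le0$ with $Ar=0$ and $cr>0$. The multiples of $-r$ then show that $G(0)=-\infty$. So $c\in\operatorname{cone}(S)$, which gives $\lambda$. The objective values in (1.1) are at least $\lambda v$ and have a common denominator, so the minimum is attained. ∎

## 3. From Gomory functions to integer programs

The idea is to give each subexpression its own variable. Basu et al. (2017, Section 3.1) remove ceilings in this way, and Blair and Jeroslow also rely on finite generation of monoids here.

**Theorem 3.1.** *Let $g$ and $h$ be Gomory functions on $R^m$, and let $B$ be a non-singular rational $m$ by $m$ matrix. There is a program (1.1) satisfying (1.2), with $BA$ integral, whose value function is*

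$$
G(v)=\begin{cases} g(v) & \text{if } Bv\in Z^m \text{ and } h(v)\le 0,\\ +\infty & \text{otherwise.}\end{cases} \tag{3.1}
$$

**Proof.** List the functions used in forming $g$ and $h$ as $g_1,\dots,g_s$, so that each is linear or arises from earlier ones by one operation. Say $g=g_\sigma$ and $h=g_\tau$. By induction along the list, there are positive integers $D_i$ such that $D_ig_i(v)$ is an integer whenever $Bv\in Z^m$. We take $D_i=1$ when $g_i$ is formed by rounding.

Let $M$ be the set of pairs $(v,y)\in R^m\times R^s$ such that $Bv$ and all the $D_iy_i$ are integral, $y_\tau\le0$, and for each $i$

$$
\begin{array}{ll}
y_i\ge\lambda v & \text{if } g_i(v)=\lambda v,\\
y_i\ge\alpha y_j+\beta y_k & \text{if } g_i=\alpha g_j+\beta g_k,\\
y_i\ge y_j,\quad y_i\ge y_k & \text{if } g_i=\max\{g_j,g_k\},\\
y_i\ge y_j & \text{if } g_i=\lceil g_j\rceil .
\end{array}
\tag{3.2}
$$

By induction on $i$, every $(v,y)\in M$ has $y_i\ge g_i(v)$; in the last case we use that $y_i$ is an integer. In particular $h(v)\le0$ and $y_\sigma\ge g(v)$. Conversely, if $Bv\in Z^m$ and $h(v)\le0$, the choice $y_i=g_i(v)$ gives a member of $M$. Thus the right side of (3.1) equals $\inf\{y_\sigma\mid (v,y)\in M\}$.

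Apply Lemma 2.3 in the integer variables $Bv$ and $D_iy_i$. It shows that $M$ consists of the non-negative integer combinations of finitely many pairs $(a_j,y^j)$, $1\le j\le n$. Let $A$ have columns $a_j$, and put $c_j=y^j_\sigma$. The pairs $(Ax,cx)$ with $x\in Z^n_+$ are exactly the pairs $(v,y_\sigma)$ with $(v,y)\in M$. This proves (3.1), and (1.2) holds because $G(0)=g(0)=0$. ∎

The case $B=I$, $h=0$ is the first statement of the Introduction. After the denominators of $c$ are cleared where necessary, Theorem 3.1 contains Theorems 3.11 and 3.13 and Corollary 3.14 of Blair and Jeroslow (1982).

## 4. Some results on integer-valued sublinear functions

**Definition 4.1.** A function $p:Z^n\to Z\cup\{+\infty\}$ is *sublinear* if $p(0)=0$ and

$$
p(w+w')\le p(w)+p(w'),\qquad p(tw)=tp(w) \tag{4.1}
$$

for all $w,w'\in Z^n$ and all positive integers $t$.

If $p$ is finite on a set $W$, then it is finite at every integer vector in $\operatorname{cone}(W)$, as one sees by clearing denominators.

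Our first lemma is the directional-derivative step familiar from proofs of the Hahn–Banach theorem. What matters here is that it preserves integrality.

**Lemma 4.2.** *Let $p$ be sublinear and let $p(e)$ be finite, where $e\in Z^n$. Suppose that for every $w\in Z^n$ there is a $k\in Z_+$ with $p(w+ke)$ finite. Then there is a sublinear $q:Z^n\to Z$ with $q\le p$ and $q(-e)=-p(e)$.*

**Proof.** For $k\in Z_+$ put $q_k(w)=p(w+ke)-kp(e)$. By (4.1) we have $p=q_0\ge q_1\ge\cdots$, and

$$
q_k(0)=0,\qquad q_{k+l}(w+w')\le q_k(w)+q_l(w'),\qquad q_{tk}(tw)=tq_k(w). \tag{4.2}
$$

Fix $w$ and choose $l$ with $q_l(-w)$ finite. By (4.2), $q_k(w)\ge-q_l(-w)$ for all $k$. The sequence $q_k(w)$ is thus non-increasing, bounded below, and eventually an integer, so it is eventually constant. Let $q(w)$ be its final value. Then $q\le p$, and $q$ is sublinear by (4.2). Finally, $q_k(-e)=-p(e)$ for every $k\ge1$. ∎

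**Theorem 4.3.** *Let $p\ge0$ be sublinear, let $W\subset Z^n$ be finite, and let $c\in Z^n$ satisfy $1\le p(c)\le+\infty$. Then there is a $z\in Z^n$ with*

$$
cz\ge1,\qquad wz\le p(w)\quad\text{for all } w\in W. \tag{4.3}
$$

**Proof.** We use induction on $n$. For $n=0$ the hypothesis $p(c)\ge1$ cannot hold. Members of $W$ at which $p$ is infinite impose no condition, so we discard them.

*Case 1: some non-zero $r\in Z^n$ has $cr\ge0$ and $wr\le0$ for all $w\in W$.*

If $cr>0$, take $z=r$. Otherwise $c$ lies in $\Lambda=\{w\in Z^n\mid wr=0\}$. Since $Z^n/\Lambda$ is infinite cyclic, $Z^n=\Lambda\oplus Zs$ for some $s$, and $\Lambda\cong Z^{n-1}$. The induction hypothesis, applied to the restriction of $p$ to $\Lambda$, gives an additive map $\varphi:\Lambda\to Z$ with $\varphi(c)\ge1$ and $\varphi\le p$ on $W\cap\Lambda$.

Extend $\varphi$ to $Z^n$ by $\varphi(s)=0$, and write it as $\varphi(w)=wz'$ with $z'\in Z^n$. Every $w\in W\setminus\Lambda$ has $wr<0$. Hence $z=z'+kr$ satisfies (4.3) for large $k$.

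*Case 2: there is no such $r$.*

By Lemma 2.2, $\operatorname{cone}(W\cup\{-c\})=Q^n$. So for every $w\in Z^n$ there is a rational $\mu\ge0$ with $w+\mu c\in\operatorname{cone}(W)$. Taking $w=c$ shows that $c\in\operatorname{cone}(W)$. Hence $p(c)$ is finite, and so is $p(w+kc)$ for every integer $k\ge\mu$.

Apply Lemma 4.2 to $p$ with $e=c$, and then to the successive results with $e=e_1,\dots,e_n$. We obtain finite sublinear functions $p_0\ge p_1\ge\dots\ge p_n$, with $p\ge p_0$, such that

$$
p_0(-c)=-p(c),\qquad p_j(-e_j)=-p_{j-1}(e_j)\quad(1\le j\le n).
$$

Put $q=p_n$ and $z_j=p_{j-1}(e_j)$, so that $z\in Z^n$. Then $q(e_j)\le z_j$ and $q(-e_j)\le-z_j$. By (4.1), $q(w)\le wz$ for every $w\in Z^n$. Since $q(w)+q(-w)\ge0$, equality holds for every $w$. Therefore $wz=q(w)\le p(w)$ for all $w$, and $cz=-q(-c)\ge-p_0(-c)=p(c)\ge1$. ∎

**Remark.** Theorem 4.3 plays the part that the Chvátal–Schrijver theorem plays in the cutting-plane route. Case 2 is a version of the known principle that an integer-valued support function has integer extreme points. See Hoffman (1974) and Edmonds and Giles (1977) for polyhedra, and Thurston (1986) and de la Salle (2016) for seminorms.

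## 5. From integer programs to Gomory functions

We now prove the second and third statements of the Introduction, which are Theorems 5.2 and 5.1, respectively, of Blair and Jeroslow (1982).

**Theorem 5.1.** *Under (1.2), there are Chvátal functions $f_1,\dots,f_k$ such that the Gomory function $g=\max\{f_1,\dots,f_k\}$ satisfies $g(v)=G(v)$ for every feasible $v$.*

**Theorem 5.2.** *For every rational $A$ there is a Gomory function $f$ such that, for all $v\in R^m$, $f(v)\le0$ if and only if $v$ is feasible.*

Multiplying $A$ and $c$ by a positive integer $D$ produces the value function $G'$ with $G(v)=G'(Dv)/D$. Both classes of Definition 2.1 are closed under replacing $f(v)$ by $f(Dv)/D$. In proving the two theorems we may therefore assume that $A$ and $c$ are integral.

For $w\in Z^n$, let $F(w)$ be the set of Chvátal functions $f$ such that

$$
f(Ax)\le wx\quad\text{for all } x\in Z_+^n. \tag{5.1}
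$$

For $w,w'\in Z^n$ and positive integers $t$, Definition 2.1 and the integrality of $wx$ give

$$
F(w)+F(w')\subseteq F(w+w'),\qquad F(tw)=tF(w),\qquad f\in F(w)\ \Rightarrow\ \lceil f\rceil\in F(w). \tag{5.2}
$$

**Lemma 5.3.** *Let $A$ and $c$ be integral, and let $x^1\le x^2\le\cdots$ be optimal points. Then some $f\in F(c)$ satisfies $f(Ax^k)=cx^k$ for all large $k$.*

**Proof.** For $w\in Z^n$ define

$$
p(w)=\inf_{f\in F(w)}\ \limsup_{k\to\infty}\,\bigl(wx^k-f(Ax^k)\bigr), \tag{5.3}
$$

with $p(w)=+\infty$ if $F(w)$ is empty. By (5.1), $p\ge0$.

Replacing $f$ by $\lceil f\rceil$ does not increase the differences in (5.3), so the infimum may be taken over integer-valued $f$. Hence $p(w)\in Z_+\cup\{+\infty\}$, and a finite $p(w)$ is attained by an integer-valued $f$. The first two parts of (5.2) give (4.1), and $p(0)=0$ because $0\in F(0)$. Thus $p$ is sublinear.

If $w$ is plus or minus the $i$th row of $A$, the linear function $\pm v_i$ satisfies (5.1) with equality, so $p(w)=0$. Also $0\in F(e_j)$, so $p(e_j)\le\sup_k x_j^k$.

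Suppose that $p(c)\ge1$. Apply Theorem 4.3, with $W$ consisting of the rows of $A$, their negatives, and the unit vectors. We obtain $z\in Z^n$ with

$$
cz\ge1,\qquad Az=0,\qquad z_j\le\sup_k x^k_j\quad(1\le j\le n). \tag{5.4}
$$

Each $x_j^k$ is a non-decreasing sequence of integers, so $x^k\ge z$ for large $k$. Then $x^k-z\in Z_+^n$ has the same right-hand side as $x^k$ and a smaller cost. This contradicts the optimality of $x^k$.

Hence $p(c)=0$. For an integer-valued $f$ attaining this value, the non-negative integers $cx^k-f(Ax^k)$ are eventually zero. ∎

**Proof of Theorem 5.1.** The set $F(c)$ is countable, and it is non-empty by Proposition 2.4. List it as $f_1,f_2,\dots$, allowing repetitions, and put $g_k=\max\{f_1,\dots,f_k\}$. By (5.1), $g_k(v)\le G(v)$ for every feasible $v$.

Suppose that no $g_k$ agrees with $G$ at all feasible $v$. By Proposition 2.4, for each $k$ there is an optimal $x^k$ with

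$$
g_k(Ax^k)<cx^k. \tag{5.5}
$$

Every sequence in $Z_+$ has a non-decreasing subsequence. Applying this to each coordinate in turn, we find a non-decreasing subsequence of $(x^k)$. By Lemma 5.3, some $f_i$ satisfies $f_i(Ax^k)=cx^k$ for all large $k$ in this subsequence. For $k\ge i$ this contradicts (5.5). ∎

**Proof of Theorem 5.2.** With $A$ integral, consider the program

$$
\begin{aligned}
\min\quad & \textstyle\sum_{i=1}^m (y_i+y_i'),\\
\text{subject to}\quad & Ax+y-y'=v,\\
& x,y,y'\ge0 \text{ and integer}.
\end{aligned}
\tag{5.6}
$$

It satisfies (1.2) and has a solution for every $v\in Z^m$. Its value is zero if $v$ is feasible for (1.1), and positive otherwise. By Theorem 5.1, this value is given on $Z^m$ by a Gomory function $g$. Put

$$
f(v)=\max\{g(v),\ \lceil v_1\rceil-v_1,\ \dots,\ \lceil v_m\rceil-v_m\}. \tag{5.7}
$$

If $v\in Z^m$, then $f(v)=g(v)$. If $v\notin Z^m$, then $v$ is infeasible and $f(v)>0$. ∎

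Together with Theorem 3.1, these results give the full characterization.

**Corollary 5.4.** *A function $G:R^m\to R\cup\{+\infty\}$ is the value function of a program (1.1) satisfying (1.2) if and only if there are Gomory functions $g,h$ and a positive integer $D$ such that $h(v)>0$ whenever $Dv\notin Z^m$, and*

$$
G(v)=\begin{cases} g(v)&\text{if } h(v)\le0,\\ +\infty&\text{if } h(v)>0.\end{cases}
$$

**Proof.** For necessity, take $g$ from Theorem 5.1, $h$ from Theorem 5.2, and $D$ with $DA$ integral. For sufficiency, apply Theorem 3.1 with $B=DI$. ∎

**Remark.** Letting some coordinates of an optimal solution grow without bound amounts to dropping their sign constraints. In this respect Lemma 5.3 is related to the covering of the optimal solutions by finitely many group relaxations, studied by Hoşten and Thomas (2001).

## 6. Examples and a concluding remark

The first example shows where rounding enters. Consider

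$$
\min\{x_3\mid 2x_1-2x_2+x_3=v,\ x\in Z_+^3\}, \tag{6.1}
$$

with the optimal points $x^k=(k,k,1)$ for $v=1$. For $w=(1,-1,1)$, the linear function $v/2$ lies in $F(w)$ and leaves slack $\frac12$ at each $x^k$. Since $p$ is integer-valued, $p(w)=0$, with witness $\lceil v/2\rceil$. Now $c=2w-(2,-2,1)$, so sublinearity gives $p(c)=0$, with witness $2\lceil v/2\rceil-v$. This function is the value of (6.1) at every integer $v$.

The second example shows that $W$ must be finite in Theorem 4.3. For $(a,b)\in Z^2_+$, let $p(a,b)=a$ if $b=0$ and $p(a,b)=0$ if $b>0$. Let $p=+\infty$ on the rest of $Z^2$. Then $p$ is sublinear, and $p(c)=1$ for $c=(1,0)$. But if $wz\le p(w)$ for all $w$, then $az_1+z_2\le0$ for all $a\in Z_+$, which forces $cz\le0$. Case 1 of the proof deals with such jumps on the boundary of the domain of $p$.

Finally, our argument proves existence only. Blair and Jeroslow's proof constructs the functions, and Cook et al. (1986) give an explicit bound on the number of rounds of cuts. The proof above supplies neither a direct construction nor a bound, and neither is asserted in the three statements of the Introduction.
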